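# ONE LONGEST WALK: A SHORT PROOF THAT WEAVE DISTRIBUTIONS DETERMINE CONNECTED GRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A random walk can be recorded without node names by replacing each node with the time of its first visit. Such records, called WEAVEs, underlie the SEED framework of Wang et al. (2020). Their main theorem says that two connected graphs with at most $m$ edges are isomorphic exactly when their WEAVE distributions agree at a given length $k\ge 2m-1$. In this paper, we prove the theorem by one extremal choice: among the walks in either graph that take fewer than two steps per distinct edge, pick a longest. This walk and its copy in the other graph cover their graphs for the same reason, and matching them step by step is an isomorphism. The proof uses no induction, Euler tour, or comparison of graph sizes, and it treats node and edge attributes at the same time.

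## 1 INTRODUCTION

A basic test of a graph representation is whether it separates non-isomorphic graphs. SEED (Wang et al., 2020) represents a graph by the distribution of its encoded WEAVEs. Its authors show that, for connected graphs and long enough walks, this distribution passes the test.

In this paper, we look for the simplest reason why. Two walks with the same WEAVE trace out isomorphic subgraphs, so the natural plan is to take a walk covering one graph and copy it into the other. The plan raises two questions.

**Q1: Why is there a short walk covering the first graph?** The original proof builds one by induction on the number of edges, with separate cases for trees and for graphs with a cycle.

**Q2: Why does its copy cover the second graph?** Covering is not a property of a WEAVE alone. For example, a walk along a two-edge path has the same WEAVE as two steps around a triangle. The original proof therefore argues separately that the graphs have equally many edges, and then applies a counting lemma.

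We replace covering by a property that does pass to copies. Call a walk *lean* if its length is less than twice the number of distinct edges it uses. A copy of a lean walk is lean and has the same length. Hence, if we maximize length over both graphs together, the copy of a maximizer is again a maximizer. No maximizer can miss an edge, so one argument answers Q1 and Q2.

## 2 RELATED WORK

**Anonymous walks.** Without attributes, WEAVEs are equivalent to the anonymous experiments of Micali & Zhu (2016), which Ivanov & Burnaev (2018) applied to graph embedding. Micali and Zhu reconstruct a ball with $m$ edges from anonymous walks of length at most $2(m+1)$ started at its center. Their algorithm, which grows a short walk by local insertions, is the closest precursor of the theorem and of our argument. The detour we use, costing two steps for one new edge, appears in the proof of Lemma 1 of Wang et al. (2020). Taking a longest walk under a constraint is also classical: it is a textbook route to Euler's theorem (Diestel, 2017, Section 1.8).

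**Walk-based neural networks.** Kim et al. (2025) decode a graph from an anonymized walk that traverses every edge, and obtain universal approximation through cover times. Chen et al. (2024) use a cover-time bound to separate graphs on at most $n$ nodes by walks of length at least $4n^3$, with records that also contain adjacency information. Wang & Cho (2024) state a separation theorem for sufficiently long walks, conditional on the Reconstruction Conjecture.

The theorem, the detour, and the recovery of a traversed subgraph from its record are thus known. Our contribution is to make a single extremal choice across both graphs, which removes the separate covering lemma and the comparison of sizes.

## 3 THE ARGUMENT: CHOOSING, COPYING, AND COVERING

Section 3.1 outlines the proof, Sections 3.2 and 3.3 fix the model, and Section 3.4 states the results.

Graphs are finite and undirected, without parallel edges. A graph carries node attributes $\alpha$ and edge attributes $\beta$, and absent attributes are treated as constant. We assume that each graph has an edge, so that a walk can take a step. (On an isolated node the sampler is defined only for $k=0$. The hypothesis $k\ge 2m-1$ then forces both graphs to be isolated nodes, and the theorem just compares their attributes.)

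### 3.1 OVERVIEW

Given two connected graphs with the same WEAVEs, we find an isomorphism in three steps.

- **Choosing.** Take a longest lean walk among those of both graphs.
- **Copying.** Take a walk with the same WEAVE in the other graph. It traces an isomorphic subgraph, so it too is a longest lean walk.
- **Covering.** Each of the two walks traces its whole graph, since a detour along a missed edge would give a longer lean walk.

### 3.2 SAMPLING

A *walk of length $\ell$* is a node sequence $w=v_0v_1\dots v_\ell$ in which consecutive nodes are adjacent. Its *trace* is the attributed subgraph formed by the nodes $v_i$ and the edges $v_{i-1}v_i$. Let $t_i=\min\{j: v_j=v_i\}$ be the time of the first visit to $v_i$. Since $v_{t_i}=v_i$,

$$v_i=v_j\iff t_i=t_j. \tag{1}$$

The *WEAVE* of $w$ is

$$X(w)=\Big((t_i)_{0\le i\le \ell},\ \big(\alpha(v_i)\big)_{0\le i\le \ell},\ \big(\beta(v_{i-1}v_i)\big)_{1\le i\le \ell}\Big).$$

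Truncating a walk truncates its WEAVE.

The sampler starts at a uniformly random node and moves $k$ times to a uniformly random neighbor. If $d(v)$ is the number of neighbors of $v$, each walk $w$ of length $k$ in $\mathcal G$ has probability

$$\Pr(w)=\frac1{|V(\mathcal G)|}\prod_{i=0}^{k-1}\frac1{d(v_i)}>0. \tag{2}$$

### 3.3 ENCODING

An encoder $z$ maps WEAVEs to Euclidean vectors. As in the original theorem, distinct WEAVEs of the two graphs are assumed to receive distinct vectors. Let $P_{\mathcal G}$ be the distribution of $z(X(w))$ under (2). It has finite support.

The Wasserstein distance $W_1(P_{\mathcal G},P_{\mathcal H})$ is the minimum of $\mathbb E\|Z-Z'\|$ over couplings of $Z\sim P_{\mathcal G}$ and $Z'\sim P_{\mathcal H}$. It vanishes exactly when some coupling has $Z=Z'$ almost surely, that is, when $P_{\mathcal G}=P_{\mathcal H}$.

### 3.4 THEORETICAL RESULTS

We now state the results. Complete proofs are in Appendices A and B.

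**Isomorphism.** An isomorphism is a bijection between node sets that preserves adjacency, non-adjacency, and all node and edge attributes.

**Theorem 1.** *Let $\mathcal G$ and $\mathcal H$ be connected graphs, let $m=\max\{|E(\mathcal G)|,|E(\mathcal H)|\}$, and fix $k\ge 2m-1$. The following are equivalent.*

*(a) $\mathcal G$ and $\mathcal H$ are isomorphic.*

*(b) $W_1(P_{\mathcal G},P_{\mathcal H})=0$.*

*(c) $\mathcal G$ and $\mathcal H$ have the same set of WEAVEs of length $k$.*

With constant attributes, the equivalence of (a) and (b) is Theorem 1 of Wang et al. (2020). With node attributes it is their Theorem 2, and with both kinds of attributes it is their Corollary 1.

The same proof gives the exact length at which the set of WEAVEs becomes sufficient.

**Theorem 2.** *If $m\ge2$, Theorem 1 holds for all $k\ge 2m-2$. For every $m\ge 2$, the implication from (c) to (a) can fail at $k=2m-3$.*

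## 4 COMPARISON

### 4.1 BASELINES

We compare with two proofs that reach the length $2m-1$.

- **The original proof** is in Appendices A to E of Wang et al. (2020).
- **The Euler-tour proof** is the shortest alternative we know, and we regard it as folklore. Double every edge of $\mathcal G$, take an Euler tour, drop its last step, and extend the result to length $k$. Copying this walk embeds $\mathcal G$ in $\mathcal H$. Exchange the graphs to get a second embedding, and compare node and edge counts to see that the first is an isomorphism.

### 4.2 ANALYSIS

| Proof | Q1: a short covering walk exists | Q2: its copy covers |
|---|---|---|
| Original | Induction with cycle and tree cases | Equality of edge counts and a counting lemma |
| Euler tour | Euler's theorem in an auxiliary multigraph | A reverse embedding and a comparison of sizes |
| This paper | A detour contradicts maximality | Nothing further |

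Table 1: What each proof needs beyond the fact that equal WEAVEs have isomorphic traces.

Both baselines solve Q1 and then return to the hypothesis a second time to solve Q2. Our proof copies one walk in one direction and cites no outside result.

### 4.3 ABLATION STUDY

Connectivity is needed, because a graph and the disjoint union of two copies of it have the same WEAVE distribution. Uniform sampling is not needed for the implication from (b) to (a), which uses only that every walk has positive probability. Finally, the lower bound in Theorem 2 concerns sets of WEAVEs. We do not claim that $2m-2$ is optimal when their probabilities are also used.

## 5 CONCLUSION

In this paper, we gave a short proof that WEAVE distributions determine connected attributed graphs at the walk length stated by Wang et al. (2020). Being a longest lean walk passes from a walk to its copy and forces both to cover their graphs. The isomorphism is then read off from the two walks.

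## A PROOF FOR THEOREM 1

*Proof.* **(a) ⇒ (b).** An isomorphism matches the walks of the two graphs bijectively, preserving their WEAVEs and their probabilities (2). Hence $P_{\mathcal G}=P_{\mathcal H}$.

**(b) ⇒ (c).** Equal distributions have equal supports, every walk of length $k$ has positive probability, and $z$ is injective.

**(c) ⇒ (a).** Recall that a walk is lean if its length is less than twice the number of edges in its trace.

*Choosing.* One-step walks are lean, and every lean walk in $\mathcal G$ or $\mathcal H$ has length at most $2m-1\le k$. Among the lean walks of both graphs choose a longest one, $w=v_0\dots v_\ell$, say in $\mathcal G$.

*Copying.* Extend $w$ arbitrarily to length $k$, apply (c), and truncate. This gives a walk $w'=v'_0\dots v'_\ell$ in $\mathcal H$ with $X(w')=X(w)$. By (1), $v_i=v_j$ if and only if $v'_i=v'_j$, so $v_i\mapsto v'_i$ is a well-defined bijection between the visited nodes. It matches the edges $v_{i-1}v_i$ with the edges $v'_{i-1}v'_i$ and preserves the recorded attributes, so it is an isomorphism between the two traces. In particular, $w'$ is also a longest lean walk.

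*Covering.* A longest lean walk uses every edge $ux$ at every node $u$ it visits. Otherwise, replacing one occurrence of $u$ by $u\,x\,u$ would add two steps and one new edge, giving a longer lean walk. By connectivity, the traces of $w$ and $w'$ are therefore all of $\mathcal G$ and all of $\mathcal H$. ∎

## B PROOF FOR THEOREM 2

*Proof.* Repeat Appendix A, now calling a walk lean if its length is at most $2e-2$, where $e$ is the number of edges in its trace. Such a walk exists: a connected graph with $m\ge2$ edges has two distinct edges sharing a node, and they form a two-step walk. Every lean walk has length at most $2m-2\le k$. Copies and detours still preserve leanness, so the rest of the proof is unchanged.

For the second claim, take the stars with $m$ and $m-1$ leaves, without attributes. A walk of length $2m-3$ in the larger star has $2m-2$ positions, which alternate between the center and the leaves. It visits at most $m-1$ leaves, so it lies in a copy of the smaller star. Conversely, the smaller star is a subgraph of the larger. The two stars thus have the same set of WEAVEs of length $2m-3$, but they are not isomorphic. ∎
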